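# Polynomial Lower Bounds for Decentralized Dynamic Stable Matching: Ties, Incomplete Lists, and Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gao and Zhang showed that players with only local clocks and accept/reject feedback can track the player-optimal stable matching (POSM) at mismatch cost $O(t_*+\log T)$ in a market of fixed size. Here $t_*$ is the last arrival or departure time, $T$ is the horizon, and preferences are known, strict and complete. We show that strictness, completeness and the dependence on arrival times are all essential, even for randomized protocols.

Suppose that an arm accepts all its tied best proposers, ties have size at most $k$, and the market has room for $2k$ players. For every $\alpha\ge1$, we determine when cost $O(t_*^\alpha+T^\gamma)$ is achievable. If a player can be unacceptable to an arm without knowing it, the least exponent is $\gamma=\frac{k}{(k+1)\alpha}$. This forces $\sqrt T$ at $\alpha=1$ even without ties. If lists can be incomplete but acceptability is known, and $k\ge2$, the least exponent is $\frac{k-1}{(k+1)\alpha^2}$. One deterministic protocol attains both. With complete lists, arbitrary ties, $K\ge3$ arms and at most $K$ players, the optimal exponent at $\alpha=1$ lies between $\frac{K-2}{K+1}$ and $\frac{K-1}{K+1}$. Finally, in the original model, cost $O(t_{\rm dep}+t_*^\beta+\log T)$ requires $\beta\ge1/2$, where $t_{\rm dep}$ is the last departure time.

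## 1 Introduction

Deferred acceptance (DA) computes the POSM of a fixed market [GS62]. When players come and go unannounced, a global clock makes the POSM easy to track: everyone restarts DA at each power of two. Chen, Gao and Zhang [CGZ26] removed the clock. With $K$ arms and strict, complete preferences, their protocol SC-DA misses the POSM in only $O(t_*+K^2\log T)$ rounds. We ask how far this replacement of a global clock by local ones can go.

A two-player example shows the obstacle. Player $p$ prefers arm $a$, player $q$ prefers arm $b$, and each arm prefers the player that ranks it second. Earlier occupants have pushed $p$ to $b$ and $q$ to $a$, and have since left. The matching is stable, but the POSM swaps the two players. Either player is rejected if it tries its first choice alone. They can discover the swap only by leaving their arms in the same round.

SC-DA arranges such meetings by having players wait for one another. Waiting is affordable because a long wait proves that $t_*$ is large. If $p$ might be unacceptable to $a$, a long wait proves nothing. If $a$ can hold several tied players, who rarely leave together, it proves much less. Our lower bounds quantify this loss, and our protocol shows that the resulting exponents are exact.

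### 1.1 Our Contributions

**Exact trade-offs with ties and incomplete lists.** For fixed market size and tie size, we determine the optimal trade-off between a recovery term $t_*^\alpha$ and a maintenance term $T^\gamma$ (Theorems 1 and 2). Arms accept all their tied best proposers, and the lower bounds use twice as many simultaneous players as the tie size. At $\alpha=1$, hidden unacceptability raises maintenance from $\log T$ to $\sqrt T$. Ties of size two with known incomplete lists raise it to $T^{1/3}$. No polynomial recovery term restores logarithmic maintenance in either case.

**Ties alone.** If we drop only the strictness of the arms' preferences from the model of [CGZ26], with the same acceptance rule for ties, optimal maintenance at $\alpha=1$ becomes $T^{1-\Theta(1/K)}$ (Corollary 1).

**Limits within the original model.** Plain DA has cost at most $K^2$ when nobody departs, so one might hope to replace $t_*$ by $t_{\rm dep}$ in the guarantee of SC-DA. We show that cost $O(t_{\rm dep}+T^\gamma)$ requires $\gamma\ge1/3$ (Theorem 3). We do not prove that this bound is tight. We also show that keeping players at their first choices until they are rejected makes the optimal maintenance exponent exactly $1/2$ at $\alpha=1$ (Corollary 2).

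### 1.2 Related Work

**Dynamic matching markets.** The closest work is [CGZ26]. We take from it the model, the cost measure, periodic recomputation, and the comparison of executions that a player cannot distinguish. Its lower bound under linear recovery is $\Omega(t_*+\log T)$, where the logarithm counts the probes of a single player. Our bounds count simultaneous absences of several players. The rate that [CGZ26] improved upon was $O(T^{1-1/K}(\log T)^{2/K})$, and Corollary 1 shows that ties bring back a rate of this form.

**Rendezvous without a common clock.** Two radios with clock offset at most $d$ need $\Theta(\sqrt d)$ active slots to meet [BKO08]. The $k$-party analogue is a $k$-universal set, whose least size in a cyclic group of order $d$ is $\Theta(d^{1-1/k})$ [ABS09]. We use the counting idea behind these bounds and the digit construction from the proof of [ABS09, Theorem 2.1]. Polling for a long signal [PHC04] and remembering a neighbor's schedule [ED04] are standard in sensor networks. In our problem the offset is unknown and the permitted cost grows with it. This changes the exponents and produces the factor $\alpha^2$.

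**Matching with ties.** Our acceptance rule and stability notion are the quota-one case of the permissive equal-treatment policy (L-stability) of Biró and Kiselgof [BK15].

## 2 Preliminaries

### 2.1 Dynamic Market and Stable Matching

There are $K\ge2$ arms $0,\dots,K-1$ and rounds $t=1,2,\dots$. Player $i$ arrives in round $b_i\ge1$ and may later depart. At most $N$ players are active at once. An instance has finitely many arrivals and departures, the last in round $t_*$. The last departure is in round $t_{\rm dep}$, with $t_{\rm dep}=0$ if there is none.

Each player strictly ranks a nonempty *list* of arms, all of which it prefers to being unmatched ($\bot$). Each arm weakly orders a set of *acceptable* players, all of whom list it. The *tie size* is at most $k$ if no arm is indifferent among $k+1$ simultaneously active acceptable players. We study four classes of instances.

- $\mathcal U(K,N,k)$: tie size at most $k$, with unrestricted lists.
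- $\mathcal M(K,N,k)$: the subclass with *mutual* lists, where every player is acceptable to every arm it lists.
- $\mathcal C(K)$: every player is acceptable to every arm, $N=K$, and ties are arbitrary.
- $\mathcal S(K)$: the subclass of $\mathcal C(K)$ without ties. This is the known-preference model of [CGZ26].

A *matching* assigns each active player to $\bot$ or to an arm that finds it acceptable, so that players sharing an arm are tied there. It is *stable* if, whenever $i$ is acceptable to $v$ and prefers $v$ to its assignment, $v$ holds a player it strictly prefers to $i$. Without ties, this is ordinary one-to-one stability.

In DA, each player has a *pointer*, initially at its first choice. A *move* advances the pointer to the next listed arm, or to $\bot$. A move of $i$ from $v$ is *justified* if $i$ is unacceptable to $v$, or if an acceptable player that $v$ strictly prefers to $i$ points to $v$. Appendix A.1 proves the following standard fact.

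**Lemma 1 (Deferred acceptance).** *A fixed market has a stable matching $m^*$, the POSM, that every player weakly prefers to every stable matching. Justified moves never take a player $i$ past $m^*(i)$. There are at most $NK$ of them, and when none remains, the pointers equal $m^*$.*

### 2.2 Decentralized Matching Protocol

In each round, every active player proposes to one arm, listed or not. Each arm accepts all its best acceptable proposers. The accepted pairs form the realized matching $M_t$.

A player sees only its own list, its *age* $t-b_i$, and its own accept/reject outcomes. It may use private coins. The protocol may depend on the class, and the instance is fixed independently of the coins. In [CGZ26] a player also knows its own utilities. Our lower bounds allow this by fixing one utility vector for each list.

### 2.3 Performance Measurement

Let $m_t^*$ be the POSM in round $t$. The mismatch cost is
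$$D(T;I)=\sum_{t=1}^T\mathbf 1\{M_t\ne m_t^*\}.$$

**Definition 1.** For $\alpha\ge1$ and $\gamma>0$, a protocol *achieves $(\alpha,\gamma)$* on a class if there is a constant $C$ such that
$$\mathbb E D(T;I)\le C(t_*^\alpha+T^\gamma)$$
for every instance $I$ in the class and every $T\ge1$.

Market size is fixed throughout. Our upper-bound constants depend on $K,N,k,\alpha$ and may be exponential in $N$ and $k$.

For comparison, suppose that players had a global clock. They could propose to their pointers, move on rejection, and restart at each power of two. By Lemma 1, an epoch without departures would cost at most $NK$. The total would be $O(t_{\rm dep}+1+\log T)$ on all four classes. Thus all our lower bounds measure the price of the missing clock.

## 3 Dynamic Matching with Ties and Incomplete Lists

### 3.1 The Slotted Deferred Acceptance Protocol

Slotted Deferred Acceptance (S-DA) keeps each player at a *home* arm and periodically simulates DA. Each simulated step occupies a slot that eventually becomes much longer than the differences between arrival times. A step can be simulated in two ways. The light way is cheap but may miss rejections, and the heavy way is exact.

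**Sessions and slots.** Fix $K,N,k,\alpha$. For $j\ge1$, put
$$B_j=2^j,\qquad u_j=B_j^{k+1},\qquad s_j=2^{k\lceil j/\alpha\rceil}.$$
We omit $j$ when it is clear. These parameters satisfy $B^{k/\alpha}\le s\le B^k\le u/2$.

Session $j$ has $Q=1+2NK+2NK^2$ slots and begins at age $a_j=8Q\lceil u_j^\alpha\rceil$. A slot has $8u$ rounds, numbered by *phases* $-2u,\dots,6u-1$, and is devoted to one arm. Sessions do not overlap, since $u_{j+1}\ge4u_j$.

**Absence patterns.** Let $Z_B$ be the set of integers whose residue modulo $B^k$, written with $k$ digits in base $B$, has a zero digit. Its density is at most $k/B$. Define
$$G_j=\{x\in[0,5u):\lfloor x/B\rfloor\in Z_B+\{0,1,2\}\}.$$
Put $S_j=\{0\}$ if $k=1$, and otherwise
$$S_j=\bigcup_{e=1}^{\lceil j/\alpha\rceil}\bigl(Z_{2^e}\cap[2^{ke},3\cdot2^{ke})\bigr).$$
Then $S_j\subseteq[0,3s)$, and
$$|G_j|\le15kB^k,\qquad |S_j|=O\bigl(2^{(k-1)j/\alpha}\bigr).\tag{1}$$

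**Local state.** A player stores a home, initially its first choice, and a pointer. For each arm it may also store a phase, called its *lag*. Stored values are updated at the ends of slots. A player is a *resident* of its home and an *applicant* to the arm at its pointer. It *envies* the listed arms that it prefers to its home.

In a slot for $v$, write $v^+=v+1\bmod K$. A resident of $v$ *vacates on $X$* by proposing to $v^+$ at the phases in $X$. Unless instructed otherwise, a player *rests* by proposing to its home. A player whose home is $\bot$ rests at $v^+$ during a slot for $v$, and at arm $0$ between sessions.

A session has five stages. In each, "resident" and "applicant" refer to the arm $v$ of the current slot. A *pass* consists of one slot for each arm.

1. **Reset** (one slot, for arm $0$). Everyone rests. A player rejected at phase $2u$ sets its home to $\bot$. Every player returns its pointer to its first choice and marks all arms unconfirmed.

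2. **Verify** ($N$ passes). Residents vacate on $S_j$. A player that envies $v$, has not confirmed it, and has a lag for it proposes to $v$ at that lag. If accepted, it confirms $v$.

3. **Search** ($N$ passes). Residents vacate on $S_j$. A player that envies $v$ and has not confirmed it proposes to $v$ at every phase in $[-s,4s)$. If $v$ accepts it, it stores the first such phase as its lag and confirms $v$.

4. **Light DA** ($NK$ passes). Residents that are not applicants vacate on $S_j$. An applicant that has confirmed $v$ proposes to it at its lag and moves if rejected. After the last pass, a player whose pointer differs from its home is *stuck*, and it erases all its lags.

5. **Heavy DA** ($NK$ passes). Residents that are not applicants vacate on $G_j$. During phases $[0,5u)$, a nonresident applicant proposes to $v$ whenever the phase is a multiple of $B$ or $v$ accepted it in the previous round. Every applicant moves unless $v$ accepts it in $B$ consecutive rounds within phases $[u,4u)$. After the last pass, each player sets its home to its pointer.

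### 3.2 Performance Upper Bounds

**Theorem 1 (Cumulative mismatch of S-DA).** *Let $K\ge2$, $N,k\ge1$ and $\alpha\ge1$.*

*(a) On $\mathcal U(K,N,k)$, S-DA has cost $O\bigl(t_*^\alpha+T^{k/((k+1)\alpha)}\bigr)$.*

*(b) On $\mathcal M(K,N,k)$, it has cost $O\bigl(t_*^\alpha+T^{(k-1)/((k+1)\alpha^2)}\bigr)$ if $k\ge2$, and $O(t_*^\alpha+\log T)$ if $k=1$.*

The proof uses three lemmas about the players of the final market, whose POSM we denote by $m^*$. Let $j_0$ be the first index with $u_j\ge t_*$, and let $j_1$ be the first index above $j_0$ with $s_j\ge t_*$. The lemmas are proved in Appendix A.

**Lemma 2 (Recovery).** *For $j\ge j_0$, every move in session $j$ is justified, and every player $i$ ends the session with home $m^*(i)$.*

**Lemma 3 (Maintenance).** *Once all players have finished session $j_0$, no home changes, and every round in which all players rest realizes $m^*$. For $j>j_0$, each player rests in all but $O(B_j^k)$ rounds of session $j$.*

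**Lemma 4 (Calibration).** *If lists are mutual and $j>j_1+N$, each player rests in all but $O(|S_j|)$ rounds of session $j$.*

*Proof of Theorem 1.* Since $u_{j_0}\le2^{k+1}t_*$, all players finish session $j_0$ by round $t_*+a_{j_0+1}=O(t_*^\alpha)$. Charge every round until then. By Lemma 3, it remains to count rounds in which someone does not rest.

A session beginning by round $T$ satisfies $2^{(k+1)\alpha j}\le T$. Summing $O(2^{kj})$ over these sessions proves (a).

For (b), either $j_1=j_0+1$, or $2^{k(j_1-1)/\alpha}\le s_{j_1-1}<t_*$. In both cases $2^{kj_1}=O(t_*^\alpha)$. Sessions $j_0+1,\dots,j_1+N$ therefore cost $O(t_*^\alpha)$ in total. By Lemma 4 and (1), each later session costs $O(2^{(k-1)j/\alpha})$. Summing proves (b). ∎

## 4 Lower Bounds and Optimality

### 4.1 Necessary Mismatches

**Theorem 2 (Necessary mismatch cost).** *Let $K\ge2$, $N\ge2k$ and $\alpha\ge1$.*

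*(a) If a randomized protocol achieves $(\alpha,\gamma)$ on $\mathcal U(K,N,k)$, then $\gamma\ge\frac{k}{(k+1)\alpha}$.*

*(b) If $k\ge2$ and a randomized protocol achieves $(\alpha,\gamma)$ on $\mathcal M(K,N,k)$, then $\gamma\ge\frac{k-1}{(k+1)\alpha^2}$.*

**Proof ideas.** Replace each player in the introductory example by $k$ tied players with random arrival times. The swap stays hidden until $k+1$ players leave their arms together. To recover by time $T$ from arrivals spread over about $T^{1/\alpha}$ rounds, players must be away about $T^{k/((k+1)\alpha)}$ times.

For (a), a blocked player cannot tell this instance from one in which it is alone and unacceptable to its first choice. There it can afford only $O(T^\gamma)$ absences.

For (b), its first choice could instead be held by $k$ players who rank that arm first and see no sign of anyone else. They can afford only $O(T^\gamma)$ absences each. If their arrivals are spread over $w\approx T^{\gamma k/(k-1)}$ rounds, they are unlikely to leave together by time $T$. The blocked player can then afford only $O(w^\alpha)$ absences, which introduces the second factor of $\alpha$.

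The full proof is in Appendix B. It also covers complete lists.

**Corollary 1 (Ties alone).** *Let $K\ge3$ and $\alpha\ge1$. Achieving $(\alpha,\gamma)$ on $\mathcal C(K)$ is impossible for $\gamma<\frac{K-2}{(K+1)\alpha^2}$, even with randomization. It is possible deterministically for $\gamma=\frac{K-1}{(K+1)\alpha^2}$.*

### 4.2 Representative Trade-offs

Table 1 lists the maintenance terms that accompany a recovery term $O(t_*^\alpha)$. Every exponent in it is optimal.

| Market | $\alpha=1$ | $\alpha=2$ |
|---|---|---|
| Strict, complete [CGZ26] | $\log T$ | $\log\log T$ |
| Strict, unrestricted lists | $T^{1/2}$ | $T^{1/4}$ |
| Tie size 2, mutual lists | $T^{1/3}$ | $T^{1/12}$ |
| Tie size 2, unrestricted lists | $T^{2/3}$ | $T^{1/3}$ |

*Table 1: Maintenance cost for fixed $K\ge2$ and $N\ge2k$.*

## 5 Dynamic Matching with Strict and Complete Preferences

We return to the model $\mathcal S(K)$ of [CGZ26]. The $\Omega(t_*)$ lower bound there uses departures. The next theorem shows that a protocol that recovers from departures in linear time also pays polynomially on instances with none.

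**Theorem 3 (The cost of arrivals).** *Let $K\ge2$ and $0<\gamma\le\beta$. Suppose that a randomized protocol achieves $(1,\gamma')$ on $\mathcal S(K)$ for some $\gamma'<1$. If its expected cost is $O(t_*^\beta+T^\gamma)$ uniformly over the instances of $\mathcal S(K)$ without departures, then*
$$2\beta+\gamma\ge1.$$
*In particular, on $\mathcal S(K)$, cost $O(t_{\rm dep}+T^\gamma)$ requires $\gamma\ge1/3$, and cost $O(t_{\rm dep}+t_*^\beta+\log T)$ requires $\beta\ge1/2$.*

**Proof ideas.** A newcomer joins a lone incumbent at a random time up to $d$. The incumbent's earlier probes locate the arrival only to one of $O(d^\gamma)$ intervals. With $O(d^\beta)$ absences each, the two are away together for only $O(d^{2\beta+\gamma})$ arrival times. For the other arrival times, the newcomer never learns the incumbent's schedule and does not notice when the incumbent is replaced. The replacement creates the introductory example.

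SC-DA also moves players who have never been rejected by their first choice. This is unavoidable. Call a protocol *loyal* if every player proposes to its first choice until its first rejection.

**Corollary 2 (Loyal protocols).** *For $K\ge2$ and $\alpha\ge1$, some loyal protocol achieves $(\alpha,\gamma)$ on $\mathcal S(K)$ if and only if $\gamma\ge1/(2\alpha)$.*

Both proofs are in Appendix C.

## Appendix A. Analysis of S-DA

### A.1 Proof of Lemma 1

Let $m$ be stable, and suppose that justified moves take some player past its assignment in $m$. Consider a first such move, by $i$ from $v=m(i)$. Since $i$ is acceptable, a strictly better player $i'$ points to $v$. All players that $m$ assigns to $v$ are tied with $i$, so $m(i')\ne v$. As $i'$ has not passed $m(i')$, it prefers $v$ to $m(i')$. This contradicts stability.

Each player moves at most $K$ times. When no justified move remains, the players pointing to an arm are acceptable and tied. A best acceptable player among those that ever pointed to $v$ never moves. Hence every acceptable player that has passed $v$ is strictly worse than one still pointing there. The pointers form a stable matching, which is player-optimal by the first paragraph. ∎

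### A.2 Proof of Lemma 2

We first record the digit argument of [ABS09].

**Lemma 5 (Common points).** *Any $k$ or fewer translates of $Z_B$ have a common point in every interval of $B^k$ consecutive integers.*

*Proof.* Given shifts $c_1,\dots,c_k$, choose the digits of $z\bmod B^k$ from lowest to highest. Choose the $i$-th digit so that the $i$-th digit of $z-c_i$ is zero. Later choices do not affect that digit. ∎

*Alignment.* Fix $j\ge j_0$. Session $j$ begins after $t_*$, and $1\le b_i\le u$ for every final player. For a given slot, call a player's phase plus its arrival time the *common phase*. In any round this value is the same for all players.

Every test and every non-resting proposal occurs at a phase in $[-u,5u)$. All other players are then in the same slot. In particular, a resting player proposes to the slot's arm only if it is a resident.

*Reset.* All tests see the same profile of proposals. The players that keep a given home are accepted there together, so they are tied. Each arm therefore has at most $k$ residents for the rest of the session.

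*Light DA.* Suppose that $i$ has confirmed $v$. It was accepted at its lag in a slot of this session in which all residents vacated on $S_j$. So $i$ is acceptable, and every strictly better resident that vacates on $S_j$ is absent at that phase. A rejection of $i$ in Light DA must therefore come from a strictly better applicant. The move is justified.

*Heavy DA.* We show that a slot for $v$ makes exactly the justified moves from $v$.

An unacceptable applicant is never accepted, so it moves. Suppose next that $i'$ is a strictly better applicant than $i$. The phases $[u,4u)$ of $i$ lie within the phases $[0,5u)$ of $i'$. There $i'$ proposes to $v$ at least once in every $B$ consecutive rounds, so $i$ moves.

Now let $i$ be an applicant with no justified move. For each resident $h$, put $c_h=\lfloor b_h/B\rfloor$. Lemma 5 gives $z\in[2B^k,3B^k)$ with $z-c_h\in Z_B$ for every $h$. The $3B$ phases starting at $B(z-c_h)$ then belong to $G_j$. Since $0\le b_h-Bc_h<B$, all residents that are not applicants are absent throughout the common phases
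$$[Bz+B,\ Bz+3B).$$
Only applicants propose to $v$ in these $2B$ rounds, which lie within the phases $[u,4u)$ of $i$. Player $i$ proposes in one of the first $B$ rounds and is accepted from then to the end of the interval. It does not move.

Thus every pass makes a move if a justified move is available. By Lemma 1, the pointers equal $m^*$ after $NK$ passes. ∎

### A.3 Proof of Lemma 3

Suppose that the homes equal $m^*$ and everyone rests. By stability, a player with home $\bot$ is rejected wherever it proposes and displaces nobody. The realized matching is therefore $m^*$. Hence Reset changes no home, and by Lemma 2 neither does the end of the session.

The first four stages require $O(s)=O(B^k)$ non-resting proposals per player. In a slot of Heavy DA, a resident makes at most $|G_j|$ such proposals. A nonresident applicant envies $v$, by Lemmas 1 and 2. By stability, it is either unacceptable or strictly worse than some resident. It is thus accepted by $v$ at most $|G_j|$ times, and it proposes to $v$ at most $5B^k+|G_j|$ times. Equation (1) completes the proof. ∎

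### A.4 Proof of Lemma 4

Consider sessions $j\ge j_1$. Since lists are mutual, an envied arm $v$ has between $1$ and $k$ residents, each strictly better than every player that envies $v$. When they all vacate on $S_j$, they are simultaneously absent exactly at the common phases
$$V_j=\bigcap_{h\text{ resident of }v}(S_j+b_h).$$
We have $V_j\subseteq V_{j+1}$ and $V_j\subseteq[1,4s_j)$.

*The first vacancy is fixed.* We claim that $V_j$ has a minimum $z_v$ that does not depend on $j\ge j_1$. This is immediate for $k=1$.

For $k\ge2$, put $e=\lceil j_1/\alpha\rceil$ and $s=2^{ke}$. Lemma 5 gives $z\in[2s,3s)$ with $z-b_h\in Z_{2^e}$ for every resident $h$. Also $z-b_h\in[s,3s)$, so $z\in V_{j_1}$. Elements added to $S_j$ in later sessions are at least $4s$ and cannot lower the minimum.

*Verify and Search.* Call a lag *valid* if its common phase lies in $V_j$, and *canonical* if that phase is $z_v$.

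In a Verify slot, only players with valid lags can confirm $v$, and the best unconfirmed ones among them do so. After $N$ passes, exactly the valid lags have been confirmed.

In a Search slot, every searcher proposes to $v$ at every common phase in $V_j$. The best searchers are first accepted at $z_v$, and the others are never accepted. After $N$ passes, every player has confirmed every arm it envies. Valid lags have been kept, and the remaining lags are canonical.

*Progress.* Suppose that Light DA ends with a stuck player. We claim that some stuck player used a non-canonical lag.

Fewer than $NK$ moves occurred, so some pass made no move. Every later pass repeats that one. The final pointers differ from $m^*$, so Lemma 1 gives applicants $i,i'$ to an arm $v$ with $i'$ strictly better than $i$. The same lemma gives $v\ne m^*(i)$, so $i$ is stuck. Player $i'$ is either stuck or a resident that stays at $v$ throughout the slot. If all stuck players used canonical lags, both would propose to $v$ at common phase $z_v$, and $i$ would move. This proves the claim.

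A stuck player erases its lags, so it uses only canonical lags in every later Light DA stage. Each player can therefore witness the claim at most once. One of the sessions $j_1,\dots,j_1+N$ has no stuck player.

*Persistence.* After that session, all lags for envied arms remain valid, so nobody searches. The outcomes of Light DA depend only on the pointers and on the common phases of these lags. They repeat in every later session, and nobody is stuck. Heavy DA then begins with every pointer at home, so everyone rests throughout it. The other stages require $O(|S_j|)$ non-resting proposals per player. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

Fix a protocol achieving $(\alpha,\gamma)$ with constant $C\ge1$. We may assume $\gamma<1$. The guarantee holds for each instance, so it also holds on average over a random instance.

### B.1 Keepers, Traders and Scripts

Every player in our instances has a *seat* $v\in\{0,1\}$. A *keeper* ranks its seat first. A *trader* ranks $1-v$ first and its seat second. There are two versions of the construction.

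- **Short lists.** Players list no further arms. Arm $v\in\{0,1\}$ ties all players with seat $v$ in first place and ties the traders with seat $1-v$ in second place.
- **Complete lists.** The remaining arms are appended to each list in numerical order. Each arm ties all players in first place, except that arm $v\in\{0,1\}$ ties the traders with seat $1-v$ in second place.

A player's *script* is the random infinite sequence of proposals that it makes against the following feedback. With short lists, it is accepted at its seat and rejected elsewhere. With complete lists, it is always accepted, except that a trader is rejected at its first choice. Different players have independent scripts.

Couple each player to its script by using the same coins. Induction on rounds gives the following in both versions.

> **(∗)** Proposals and feedback agree with the scripts as long as every trader that proposes to its first choice meets there a player whose seat is that arm.

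A script is *away* when it does not propose to its seat. Let $F(T)$ and $A(T)$ be the expected numbers of away ages in $[0,T)$ for a keeper and a trader respectively, each maximized over the two seats. A keeper that is alone from round $1$ follows its script, and each away round is a mismatch. Hence
$$F(T)\le2CT^\gamma.\tag{2}$$

We will use the following estimate twice. Suppose that a script has at most $y$ expected away ages in $[0,T)$ and starts at an independent time, uniform over $d$ positive rounds. Then its probability of being away in a given round $t\le T$ is at most $y/d$, and these probabilities sum to at most $y$.

### B.2 Recovery Requires Many Absences

**Lemma 6 (Hidden swap).** *Let $r\ge1$. Suppose that the class contains all instances of one version with at most $r$ active players per seat. Then*
$$A(T)+F(T)=\Omega\bigl(T^{r/((r+1)\alpha)}\bigr).$$

*Proof.* For large $T$, put
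$$d=\Bigl\lfloor\tfrac12\bigl(T/(8C)\bigr)^{1/\alpha}\Bigr\rfloor,\qquad Y=A(T)+F(T).$$
Create $r$ *positions* for each seat. Each position receives a keeper at a uniform time in $[1,d]$, and a trader replaces this keeper at a uniform time in $[d+1,2d]$. All these times are independent. Since $t_*\le2d$, the expected cost is at most $T/8+CT^\gamma$.

Call a position *open* in round $t$ if the script of its keeper or of its trader is away then. For this definition, the keeper's script continues after its departure. Different positions are independent. Each is open in a given round $t\le T$ with probability at most $Y/d$, and these probabilities sum to at most $Y$.

Let $E$ be the event that, in some round $t\le T$, one position of one seat and all $r$ positions of the other seat are open. A union bound gives
$$\Pr[E]\le2rY(Y/d)^r.$$

Traders are active only after all positions are filled. Outside $E$, therefore, (∗) holds through round $T$, and no trader is accepted by its first choice. From round $2d$ on, the POSM gives every trader its first choice, since traders with the same first choice are tied there. The cost outside $E$ is thus at least $T-2d\ge7T/8$.

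For large $T$, the guarantee forces $\Pr[E]>1/2$. Hence $Y^{r+1}>d^r/(4r)$. ∎

### B.3 Maintenance Permits Few Absences

**Lemma 7 (Hidden keepers).** *Let $\ell\ge2$. Suppose that the class contains all instances of one version with at most $\ell$ keepers of one seat and at most one trader of the other. Then*
$$A(T)=O\bigl(T^{\alpha\gamma\ell/(\ell-1)}\bigr).$$

*Proof.* Since $A(T)\le T$, we may assume that the stated exponent is below $1$. Put
$$f=F(2T),\qquad w=\bigl\lfloor(2f^\ell)^{1/(\ell-1)}\bigr\rfloor+1.$$
By (2), $w=O(T^{\gamma\ell/(\ell-1)})$, so $w\le T$ for large $T$.

Let $\ell$ keepers with seat $1-v$ arrive at independent uniform times in $[1,w]$. A trader with seat $v$ arrives in round $w$, and nobody leaves. From round $w$ on, the POSM assigns everyone to their seat.

The probability that the keepers' scripts are all away in some round $t\le2T$ is at most $f(f/w)^{\ell-1}\le1/2$. This event is independent of the trader's script. Outside it, (∗) holds through round $2T$, and each of the trader's away ages in $[0,T)$ produces a mismatch. Taking the worse of the two seats gives
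$$A(T)/2\le C\bigl(w^\alpha+(2T)^\gamma\bigr).\qquad∎$$

### B.4 Completing the Proofs

*Proof of Theorem 2.* Use short lists and $r=k$. The instances of Lemma 6 have mutual lists, tie size at most $k$, and at most $2k$ active players.

For (a), consider a trader that is alone from round $1$ and is unacceptable to its first choice. It receives exactly its script's feedback, and its POSM arm is its seat. Hence $A(T)\le2CT^\gamma$. Equation (2) and Lemma 6 give $\gamma\ge k/((k+1)\alpha)$.

For (b), combining (2) with Lemmas 6 and 7 gives
$$\gamma\ge\frac{\ell-1}{\ell}\cdot\frac{r}{r+1}\cdot\frac1{\alpha^2}.\tag{3}$$
The class $\mathcal M(K,N,k)$ permits $\ell=r=k$. ∎

*Proof of Corollary 1.* Use complete lists, $\ell=K-1$ and $r=\lfloor K/2\rfloor$. Since $r/(r+1)\ge(K-1)/(K+1)$, Equation (3) gives the lower bound. The upper bound follows from Theorem 1(b), because $\mathcal C(K)\subseteq\mathcal M(K,K,K)$. ∎

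## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 3

Let $C\ge1$ be an integer constant for both guarantees, and suppose that $2\beta+\gamma<1$. For a large integer $d$, put
$$T=16Cd,\qquad L=\bigl\lceil20C(d^\beta+T^\gamma)\bigr\rceil=O(d^\beta).$$
For a set $P$ of nonnegative integers, let $\widehat P$ consist of its $L$ smallest elements, or of all its elements if it has fewer. Unspecified preferences are fixed arbitrarily.

*An instance without departures.* Players $h$ and $p$ both rank arm $0$ first and arm $1$ second. Arm $0$ prefers $h$, and arm $1$ prefers $p$. Player $h$ arrives in round $1$, and $p$ arrives at a uniform time $\tau\in[1,d]$. Their POSM arms are $0$ and $1$ respectively. Call these their seats.

Let the script of $p$ be rejected at arm $0$ and accepted elsewhere, and let $P$ be its set of away ages. For each $\tau$, let the script of $h$ be accepted everywhere, except at arm $1$ in rounds $t\ge\tau$. Use the same coins for all $\tau$, and let $H_\tau$ be the set of away rounds. The real proposals follow these scripts up to and including the first round in which both players are away.

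*Few arrival times allow a meeting.* Let $X$ count the away rounds in $[1,d]$ when $h$ runs alone with the same coins. Then $\mathbb EX\le C(1+d^\gamma)$. We have $H_\tau=H_{\tau+1}$ unless this solo run proposes to arm $1$ in round $\tau$. So there are at most $X+1$ distinct sets $H_\tau$.

Call $\tau$ *lucky* if $\widehat H_\tau$ meets $\widehat P+\tau$. For fixed coins, at most $(X+1)L^2$ values are lucky. Thus
$$\Pr[\tau\text{ is lucky}]=O(d^{2\beta+\gamma-1}),$$
which is at most $1/20$ for large $d$. By Markov's inequality, the cost through round $T$ is at least $L$ with probability at most $1/20$. Let $E_1$ be the event that $\tau$ is not lucky and the cost is below $L$. Then $\Pr[E_1]\ge9/10$.

On $E_1$, the players are never both away in a round $t\le T$. Indeed, up to the first such round, every away round of either script is a real mismatch. That round would therefore lie in both $\widehat H_\tau$ and $\widehat P+\tau$. Consequently $p$ follows its script through round $T$, and
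$$P\cap[0,T-\tau]\subseteq\widehat P\qquad\text{on }E_1.\tag{4}$$

*The mirror image.* Let $q$ rank arm $1$ first and arm $0$ second, with seat $0$. Let its script be rejected at arm $1$ and accepted elsewhere, and let $P'$ be its set of away ages. The same argument with the two arms exchanged shows that the event
$$E_2=\bigl\{P'\cap[0,T-d]\subseteq\widehat{P'}\bigr\}$$
has probability at least $9/10$.

*A hidden replacement.* Modify the first instance by replacing $h$ with $q$ at an independent uniform time $\sigma\in[d+1,2d]$. Arm $0$ prefers $q$ to $p$, and arm $1$ prefers $p$ to $q$. Let $E_3$ be the event that $\widehat P+\tau$ and $\widehat{P'}+\sigma$ are disjoint. For large $d$, we have $\Pr[E_3]\ge1-L^2/d\ge9/10$.

All three events hold with probability at least $7/10$. In that case the execution is unchanged before $\sigma$. By (4), $E_2$ and $E_3$, players $p$ and $q$ then follow their scripts through round $T$ and are never both away. The new POSM assigns $p$ to $0$ and $q$ to $1$, which requires both to be away. The expected cost is therefore at least $0.7(T-2d)\ge0.6T$.

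The guarantee bounds this cost by $C(2d+T^{\gamma'})=T/8+o(T)$, a contradiction. The two special cases follow by taking $\beta=\gamma$, and by letting $\gamma$ tend to zero. ∎

### C.2 Proof of Corollary 2

For the upper bound, take S-DA with $k=1$ and $N=K$, and let everyone rest without moving during Verify, Search and Light DA. The proofs of Lemmas 2 and 3 still apply, so Theorem 1(a) holds. A player that has never been rejected keeps its home and pointer at its first choice and always rests there. The protocol is therefore loyal.

For the lower bound, use keepers and traders with the complete lists and scripts of Appendix B.1, but make the arms strict. Arm $v\in\{0,1\}$ ranks the players with seat $v$ above all others, and all remaining comparisons are arbitrary. A loyal keeper never leaves its seat, so $F(T)=0$. When both seats have one active player, the scripts are followed until both players are away together.

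The static instance with a keeper and a trader of opposite seats gives $A(T)=O(T^\gamma)$. The proof of Lemma 6 applies with $r=1$ and gives $A(T)=\Omega(T^{1/(2\alpha)})$ whenever $\gamma<1$. Hence $\gamma\ge1/(2\alpha)$. ∎

## Appendix D. AI Methodology

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.
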